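\documentclass[pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Peff}{\Phi_{\text{eff}}}
\newcommand{\smin}{s_1^{\min}}

\begin{document}

\title{Sign Transition of Integrated Information in the Spiking-Bursting Model\\ with Independent Spikes beyond the Weak Correlation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the sign of the ``whole minus sum'' Integrated Information in the spiking-bursting stochastic model with independently spiking nodes. Kanakov, Gordleeva and Zaikin described this sign by a threshold in the probability of a system-wide spike. Their description rests on two statements checked only numerically, and their formula for the threshold applies when bursts are weakly correlated in time. We prove both statements for every nonzero time correlation, positive or negative. We further show that the sign is always decided by the most balanced bipartition, and that positivity passes to all subsystems and to partitions into any number of parts. For positive correlation we show that the threshold lies between $p_b\sqrt{p_{bb}}/100$ and $p_b\sqrt{p_{bb}}$, where $p_b$ and $p_{bb}$ are the one-time and two-time burst probabilities, and we find its exact asymptotics for rare bursts. At any fixed positive correlation coefficient the threshold scales as $p_b^{3/2}$, in contrast to the $p_b^2$ scaling of the weak correlation limit.
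\end{abstract}

\maketitle

\section{Introduction}

Integrated information (II) \cite{tononi} quantifies how far the dynamics of a system exceeds that of its parts. Its empirical ``whole minus sum'' version \cite{barrettseth} subtracts the time-delayed mutual informations of two subsystems from that of the whole. The difference can have either sign, and the sign is read as the balance between synergy and redundancy \cite{barrett,mediano}.

The spiking-bursting model was introduced in \cite{astro} to explain a transition from negative to positive II seen in simulated neuron-astrocyte networks. Kanakov, Gordleeva and Zaikin \cite{KGZ} analyzed this transition for independently spiking nodes and positively correlated bursts. Their main result is that II is positive, whatever the individual spike probabilities, once the probability $s_1$ of a system-wide spike exceeds a threshold $\smin$. As they point out, the derivation assumes two statements on numerical evidence:
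\begin{enumerate}
\item[(H1)] if effective information is positive for the symmetric bipartition, then it is positive for every bipartition with the same $s_1$;
\item[(H2)] effective information for the symmetric bipartition changes sign exactly once as $s_1$ varies.
\end{enumerate}
In the limit of weak time correlation they established (H2) and computed $\smin$. We know of no earlier proof of either statement at finite correlation, nor of an analytical estimate of the threshold there.

The present study proves (H1) and (H2) for all nonzero correlations, including the negative ones, which are not analyzed in \cite{KGZ}. We keep the assumption of independent spiking. The proof also gives a necessary and sufficient condition for positive II that involves a single bipartition, even when no symmetric bipartition exists. For positive correlations we then locate the threshold up to an absolute constant factor, and asymptotically exactly when bursts are rare.

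Positivity of effective information turns out to be superadditivity of a function that is first convex and then concave. Superadditivity of such functions is a classical subject \cite{bruckner,beckenbach}, and the second part of Lemma~\ref{lem_down} below uses the idea of Bruckner's test \cite{bruckner}. The convex-concave shape alone does not single out the symmetric bipartition. The new ingredient is Lemma~\ref{lem_key}, an inequality for a third derivative, which gives both this shape and (H1).

Sections~\ref{sec_defs} and \ref{sec_model} recall the measure and the model. The sign of II is analyzed in Section~\ref{sec_sign} (Theorem~\ref{th_sign}), and the threshold in Section~\ref{sec_thr} (Theorems~\ref{th_bounds} and \ref{th_rare}). The two longer calculations are given in the Appendices. No step relies on a numerical scan of parameters.

\section{Definition of the II Measure in Use}\label{sec_defs}

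Let $x$ and $y$ be the states of a stationary process with $N\ge2$ binary nodes at two instants separated by a fixed lag. For a non-empty set of nodes $A$, let $I_A$ be the mutual information, in bits, between the restrictions $x_A$ and $y_A$. For the whole system we write $I_{xy}$. Following \cite{barrettseth}, the effective information of a bipartition $AB$ into non-empty parts is
\begin{equation}
\Peff(AB)=I_{xy}-I_A-I_B .
\end{equation}
II, denoted by $\Phi$, is the value of $\Peff$ at a bipartition that minimizes $\Peff(AB)/\min\{H(x_A),H(x_B)\}$, where $H$ is entropy. All these entropies are positive in our setting, so
\begin{equation}\label{eq_sgn}
\operatorname{sgn}\Phi=\operatorname{sgn}\min_{AB}\Peff(AB).
\end{equation}

\section{Spiking-Bursting Stochastic Model}\label{sec_model}

We use the model and notation of \cite{astro,KGZ}. A stationary dichotomous process is in the bursting state with probability $p_b\in(0,1)$, and in the spiking state with probability $p_s=1-p_b$. During a burst all nodes equal 1. Otherwise node $i$ equals 1 with probability $P_i\in(0,1)$, independently of the other nodes and of other instants. We put
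\begin{equation}
s_A=\prod_{i\in A}P_i,\qquad s_1=\prod_{i=1}^N P_i,\qquad P_{\min}=\min_i P_i .
\end{equation}
The two-time probabilities of the dichotomous process are
\begin{equation}\label{eq_table}
p_{ss}=(1+\epsilon)p_s^2,\qquad p_{sb}=p_{bs}=p_sp_b-\epsilon p_s^2,\qquad p_{bb}=p_b^2+\epsilon p_s^2 .
\end{equation}
We call $(p_s,\epsilon)$ \emph{admissible} if these are non-negative and $\epsilon\ne0$, that is,
\begin{equation}\label{eq_adm}
-\min\{1,(p_b/p_s)^2\}\le\epsilon\le p_b/p_s,\qquad \epsilon\neq0 .
\end{equation}
At $\epsilon=0$ all time-delayed mutual informations vanish. Two further parameters, of the same sign as $\epsilon$, will be useful:
\begin{equation}
\rho=\epsilon\,\frac{p_s}{p_b},\qquad \lambda=\epsilon\,\frac{p_s^2}{p_b^2}=\frac{p_{bb}}{p_b^2}-1 .
\end{equation}
Here $\rho$ is the correlation coefficient of the dichotomous process.

For $0\le p\le p_s$, let $J(p)$ be the mutual information, in nats, of the table \eqref{eq_table} with $(p_s,p_b)$ replaced by $(p,1-p)$ and $\epsilon$ unchanged. By Eq.~(22) of \cite{KGZ},
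\begin{equation}\label{eq_IA}
I_A\ln2=J\big((1-s_A)p_s\big).
\end{equation}
Indeed, $x_A$ and $y_A$ depend on each other only through the indicators of the events $x_A\ne1\ldots1$ and $y_A\neq1\ldots1$, and these indicators have the stated table. Consequently $\Peff(AB)=f(s_A)$, where
\begin{equation}
f(s)\ln 2=J\big((1-s_1)p_s\big)-J\big((1-s)p_s\big)-J\big((1-s_1/s)p_s\big),\qquad s_1<s<1 .
\end{equation}
A bipartition is \emph{symmetric} if $s_A=s_B$. Its effective information is
\begin{equation}
g(s_1)=f(\sqrt{s_1}).
\end{equation}
Statement (H1) says that $g(s_1)>0$ implies $f>0$ on $(s_1,1)$, and (H2) says that $g$ changes sign exactly once on $(0,1)$. A bipartition is \emph{most balanced} if it minimizes $|\ln(s_A/s_B)|$ over all bipartitions of the given system.

\section{Analysis of the Sign of the ``Whole Minus Sum'' Measure}\label{sec_sign}

The parameters $(p_s,\epsilon)$ are admissible throughout. For $\epsilon>-1$ and $0<p<p_s$, put $w=1-(1+\epsilon)p$. The entries of the table defining $J(p)$ are $(1+\epsilon)p^2$, $pw$ (twice) and $(w^2+\epsilon)/(1+\epsilon)$, while $1-p=(w+\epsilon)/(1+\epsilon)$. By \eqref{eq_adm}, $0<w<1$ and $w^2+\epsilon>0$. Differentiation gives $J'(p)=2K(w)$, where
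\begin{equation}\label{eq_K}
K(w)=\ln\Big(1+\frac{\epsilon}{w}\Big)-w\ln\Big(1+\frac{\epsilon}{w^2}\Big)
=(1-w)\int_0^\epsilon\frac{u\,du}{(w+u)(w^2+u)} .
\end{equation}
For $\epsilon=-1$ we have $J'(p)=2\ln[(1-p)/(1-2p)]$. In all cases $J(0)=J'(0)=0$, and $J'>0$ on $(0,p_s)$. The following property is proved in Appendix~\ref{app_key}.

\begin{lemma}\label{lem_key}
The function $U(s)=1/J'\big((1-s)p_s\big)$ satisfies $U'''(s)>0$ for $0<s<1$.
\end{lemma}

To use it we pass to the additive variable $t=-\ln s$, and define
\begin{equation}
F(t)=J\big((1-e^{-t})p_s\big),\qquad h=F',\qquad \Delta(a,b)=F(a+b)-F(a)-F(b).
\end{equation}
Then $\Peff(AB)\ln2=\Delta(t_A,t_B)$ with $t_A=-\ln s_A$. The function $h$ is positive and integrable on $(0,\infty)$, and $h(0)=0$. Its rescaled reciprocal $\Psi(t)=p_s/h(t)=e^tU(e^{-t})$ satisfies
\begin{subequations}
\begin{align}
s\Psi'(t)&=U(s)-sU'(s),\label{eq_Psi1}\\
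\Psi'''(t)-\Psi'(t)&=-s^2U'''(s)<0.\label{eq_Psi3}
\end{align}
\end{subequations}
The first identity controls the dependence of $\Delta$ on the level of spiking.

\begin{lemma}\label{lem_down}
There is $t_0>0$ such that $h'>0$ on $(0,t_0)$ and $h'<0$ on $(t_0,\infty)$. If $\Delta(a,b)\ge0$, $0<a'\le a$, $0<b'\le b$ and $(a',b')\neq(a,b)$, then $\Delta(a',b')>0$.
\end{lemma}

\begin{proof}
The function $U-sU'$ has derivative $-sU''$, and $U''$ is strictly increasing. So $U-sU'$ first strictly increases and then strictly decreases, where a priori either part may be empty. By \eqref{eq_Psi1} it has the sign of $-h'$. It is positive at arbitrarily small $s$, because $h$ is positive and integrable. It is negative somewhere, because $h(0)=0$. It therefore has exactly one zero, at which it passes from positive to negative. This proves the first claim.

Fix $b>0$. The derivative $\partial_a\Delta=h(a+b)-h(a)$ is positive for $0\le a\le\max\{0,t_0-b\}$, negative for $a\ge t_0$, and strictly decreasing in between. Thus $\Delta(\cdot,b)$ starts from zero, strictly increases and then strictly decreases. If it is non-negative at $a$, it is positive on $(0,a)$. The same holds in the second argument, and the claim follows.
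\end{proof}

The second identity controls the dependence on the balance between the two parts.

\begin{lemma}\label{lem_bal}
Fix $c>0$ and let $\varphi(z)=\Delta(c-z,c+z)$. There is $z_0\in[0,c)$ such that $\varphi'>0$ on $(0,z_0)$ and $\varphi'<0$ on $(z_0,c)$. If $0\le z<z'<c$ and $\varphi(z)\ge0$, then $\varphi(z')>0$.
\end{lemma}

\begin{proof}
The derivative $\varphi'(z)=h(c-z)-h(c+z)$ has the sign of $-Z(z)$, where $Z(z)=\Psi(c-z)-\Psi(c+z)$. By \eqref{eq_Psi3}, $\Psi''-\Psi$ is strictly decreasing, so $Z''-Z>0$ on $(0,c)$. Since $Z(0)=0$,
\begin{equation}
Z'(z)\sinh z-Z(z)\cosh z=\int_0^z\big(Z''(u)-Z(u)\big)\sinh u\,du>0 .
\end{equation}
Hence $Z(z)/\sinh z$ is strictly increasing. It tends to $+\infty$ as $z\to c$, because $h(0)=0$. This gives $z_0$. As $\varphi(c)=0$, the function $\varphi$ is positive on $[z_0,c)$. On $[0,z_0]$ it is strictly increasing, and the last claim follows.
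\end{proof}

Together the two lemmas describe the sign of II.

\begin{theorem}\label{th_sign}
Let $(p_s,\epsilon)$ be admissible, and let $N\ge2$ nodes spike independently with probabilities $P_i\in(0,1)$.
\begin{enumerate}
\item[(i)] The function $g$ has exactly one zero $\smin=\smin(p_s,\epsilon)$ in $(0,1)$. It is negative below this zero and positive above it.
\item[(ii)] The function $f$ has either one or three extrema in $(s_1,1)$. It is positive on the whole interval if and only if $s_1>\smin$.
\item[(iii)] The sign of $\Phi$ equals the sign of $\Peff$ at any most balanced bipartition.
\item[(iv)] If a symmetric bipartition exists, then $\operatorname{sgn}\Phi=\operatorname{sgn}(s_1-\smin)$. In general,
\begin{equation}\label{eq_sandwich}
s_1>\smin\quad\Longrightarrow\quad\Phi>0\quad\Longrightarrow\quad s_1>P_{\min}\,\smin .
\end{equation}
\item[(v)] If $\Phi\ge0$, then increasing any of the $P_i$ within $(0,1)$ gives a system with positive II. If $\Phi>0$, then every subsystem of at least two nodes has positive II, and $I_{xy}>I_{A_1}+\dots+I_{A_k}$ for every partition into $k\ge2$ non-empty parts.
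\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $g(e^{-2t})\ln2=\Delta(t,t)$. This is positive for $0<2t\le t_0$, where $F$ is strictly convex, and tends to $-J(p_s)<0$ as $t\to\infty$. By Lemma~\ref{lem_down}, whenever it is non-negative at some $t$, it is positive at all smaller $t>0$. This proves (i).

(ii) Take $c=-\frac12\ln s_1$. Then $f(s)\ln2=\varphi(|\ln(s/\sqrt{s_1})|)$. By Lemma~\ref{lem_bal} there is one extremum if $z_0=0$, and there are three otherwise. By the same lemma, $f>0$ everywhere exactly when $\varphi(0)>0$.

(iii) A bipartition corresponds to $z=\frac12|\ln(s_A/s_B)|$. If $\varphi\ge0$ at the least value of $z$ that occurs, then $\varphi>0$ at all larger ones. If $\varphi<0$ there, then $\min\Peff<0$. Now apply \eqref{eq_sgn}.

(iv) Only the last implication does not follow at once from (i)--(iii). Assign the nodes one at a time, each to the part whose sum of $-\ln P_i$ is currently smaller. The resulting bipartition, suitably labeled, has $0<t_A\le t_B\le t_A-\ln P_{\min}$. If $\Phi>0$, then $\Delta(t_A,t_B)>0$, so $\Delta(t_A,t_A)>0$ by Lemma~\ref{lem_down}. Hence $s_1\ge P_{\min}e^{-2t_A}>P_{\min}\smin$.

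(v) Increasing $P_i$ decreases one of $t_A,t_B$ for every bipartition, so the first claim follows from Lemma~\ref{lem_down}. Let $\Phi>0$. Any two disjoint non-empty sets $A',B'$ extend to a bipartition with $A\supseteq A'$ and $B\supseteq B'$. Lemma~\ref{lem_down} then gives $I_{A'\cup B'}>I_{A'}+I_{B'}$. This proves the claim about subsystems and, by induction on $k$, the claim about partitions.
\end{proof}

Parts (i) and (ii) contain (H2) and (H1). In particular, the case of five or more extrema of $f$, which was left open in \cite{KGZ}, never occurs.

\section{Dependence of the Threshold upon Model Parameters}\label{sec_thr}

The weak correlation limit of the threshold is given by Eq.~(38) of \cite{KGZ}:
\begin{equation}\label{eq_weak}
\smin\big|_{\epsilon\to0}=\left(\frac{1-\sqrt{1-4p_sp_b(\sqrt2-1)^2}}{2p_s(\sqrt2-1)}\right)^2 .
\end{equation}
It applies when $|\epsilon|\ll1$ and $|\lambda|\ll1$, and behaves as $(3-2\sqrt2)p_b^2$ for small $p_b$. Since $\lambda=\rho p_s/p_b$, rare bursts with a fixed correlation coefficient are outside this range.

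To treat all correlations we rewrite $J$ exactly in terms of
\begin{equation}\label{eq_chi}
\chi(z)=\int_0^1\ln(1+zu)\,du=\Big(1+\frac1z\Big)\ln(1+z)-1,\qquad \psi(z)=-\chi(-z).
\end{equation}
The function $\chi$ is continuous, strictly increasing and concave on $[-1,\infty)$, with $\chi(0)=0$ and $\chi'(0)=\frac12$.

Each entry of the table defining $J(p)$ is the product of its marginals times $1+z$. The four values of $z$ are $\epsilon$, $-\epsilon p/(1-p)$ (twice) and $\epsilon p^2/(1-p)^2$. Using $(1+z)\ln(1+z)=z+z\chi(z)$ and summing over the entries, we get
\begin{subequations}
\begin{gather}
J\big((1-s)p_s\big)=\epsilon p_s^2(1-s)^2\,Q(s),\\
Q(s)=\chi(\epsilon)+2\psi\big(\rho\,\vartheta(s)\big)+\chi\big(\lambda\,\vartheta(s)^2\big),\qquad
\frac1{\vartheta(s)}=1+\frac{s}{p_b(1-s)} .\label{eq_Q}
\end{gather}
\end{subequations}
Therefore
\begin{equation}\label{eq_gQ}
g(s^2)\ln2=\epsilon p_s^2(1-s)^2\big[(1+s)^2Q(s^2)-2Q(s)\big].
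\end{equation}
By Theorem~\ref{th_sign}(i), the sign of this expression at a single point gives a bound on $\smin$.

\begin{theorem}\label{th_bounds}
For all admissible parameters $\smin<3-2\sqrt2$, and this constant cannot be lowered. For all admissible parameters with $\epsilon>0$,
\begin{equation}\label{eq_bounds}
\frac{1}{100}\,p_b\sqrt{p_{bb}}<\smin<p_b\sqrt{p_{bb}} .
\end{equation}
\end{theorem}

\begin{proof}
For either sign of $\epsilon$, the function $\epsilon Q(s)$ is positive and strictly decreasing. So \eqref{eq_gQ} is positive at $s=\sqrt2-1$, which gives the first bound. If $p_s\to0$ with $\epsilon$ fixed, then $\rho,\lambda\to0$ and $Q\to\chi(\epsilon)$. Thus \eqref{eq_gQ} eventually becomes negative at any fixed $s<\sqrt2-1$, and the constant is optimal. In Appendix~\ref{app_bounds} we show that for $\epsilon>0$ the function $g$ is negative at the left-hand side of \eqref{eq_bounds} and positive at the right-hand side.
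\end{proof}

Since $p_b\sqrt{p_{bb}}=p_b^2\sqrt{1+\lambda}$, these bounds show a crossover at $\lambda\sim1$. For rare bursts it can be described exactly. For $\lambda>0$, let $\zeta(\lambda)$ be the unique positive solution of
\begin{equation}\label{eq_zeta}
2\chi\big(\lambda/(1+\zeta)^2\big)=\chi(\lambda).
\end{equation}
It is continuous in $\lambda$. From $\chi(z)\sim z/2$ at zero and $\chi(z)=\ln z-1+o(1)$ at infinity,
\begin{equation}\label{eq_zetalim}
\zeta(\lambda)\to\sqrt2-1\quad(\lambda\to0),\qquad \zeta(\lambda)^2\sim\sqrt{\lambda/e}\quad(\lambda\to\infty).
\end{equation}

\begin{theorem}\label{th_rare}
As $p_b\to0$, uniformly in $\rho\in(0,1]$,
\begin{equation}\label{eq_uniform}
\smin=\big(1+o(1)\big)\,e^{-\psi(\rho)}\,\zeta(\lambda)^2\,p_b^2 .
\end{equation}
In particular, for fixed $\rho\in(0,1]$, with the convention $0^0=1$,
\begin{equation}\label{eq_32}
\smin\sim e^{-3/2}\sqrt{\rho}\,(1-\rho)^{-(1-\rho)/\rho}\;p_b^{3/2}.
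\end{equation}
\end{theorem}

\begin{proof}
Write $s=\sqrt{\smin}=zp_b$ and $v=(1+\lambda)^{1/4}$. By \eqref{eq_bounds}, $v/10<z<v$. Since $p_{bb}\le p_b$, we have $v^4\le1/p_b$, and so $s\le p_b^{3/4}$. It follows that
\begin{equation}
\vartheta(s^2)\to1,\qquad (1+z)\vartheta(s)\to1 .
\end{equation}
The threshold equation is $(1+s)^2Q(s^2)=2Q(s)$. It suffices to show that every sequence of parameters with $p_b\to0$ has a subsequence along which \eqref{eq_uniform} holds. We may therefore assume that $\lambda\to\lambda_0\in[0,\infty]$.

Let $\lambda_0<\infty$. Then $\rho=\lambda p_b/p_s\to0$, and we may assume that $z$ converges. The first two terms of \eqref{eq_Q} are $O(\rho)=o(\lambda)$. Dividing the threshold equation by $\lambda$ gives
\begin{equation}
\chi(\lambda)/\lambda=2\chi\big(\lambda/(1+z)^2\big)/\lambda+o(1).
\end{equation}
So $z\to\zeta(\lambda_0)$, where $\zeta(0)=\sqrt2-1$. As $\psi(\rho)\to0$, this is \eqref{eq_uniform}.

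Let $\lambda_0=\infty$. Then $z$ has order $\lambda^{1/4}$, so $\vartheta(s)\sim1/z\to0$ and $\lambda\vartheta(s)^2\to\infty$. Also $\epsilon\to0$, and $\psi$ is uniformly continuous on $[0,1]$. Hence
\begin{equation}
Q(s^2)=2\psi(\rho)+\ln\lambda-1+o(1),\qquad Q(s)=\ln\lambda-2\ln z-1+o(1).
\end{equation}
Since $s\ln\lambda\le p_b^{3/4}\ln(1/p_b)\to0$, the threshold equation gives $4\ln z=\ln\lambda-1-2\psi(\rho)+o(1)$. By \eqref{eq_zetalim}, this is again \eqref{eq_uniform}.

Finally, \eqref{eq_32} follows from \eqref{eq_zetalim}, $\lambda\sim\rho/p_b$ and $\psi(\rho)=1+\frac{1-\rho}{\rho}\ln(1-\rho)$.
\end{proof}

\section{Discussion}

For independent spiking, the sufficient condition $s_1>\smin$ of \cite{KGZ} holds without further hypotheses at every nonzero time correlation. By \eqref{eq_sandwich} it is also necessary, up to the spike probability of a single node. The exact criterion is given by a most balanced bipartition. We do not claim that this bipartition also determines the value of $\Phi$, which depends on the normalization.

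It was observed in \cite{astro,KGZ} that the threshold typically depends little on the time correlation of bursts. Theorem~\ref{th_bounds} shows the range of this observation. For positive correlation, the threshold has the order of its weak correlation limit \eqref{eq_weak} exactly as long as $p_{bb}/p_b^2$ stays bounded. For rare bursts at fixed $\rho>0$, it exceeds that limit by a factor of order $p_b^{-1/2}$.

The loss of positive II in large systems, predicted in \cite{astro}, also becomes quantitative. Let all $P_i$ equal $P$, and put $N_*=\ln\smin/\ln P$. By \eqref{eq_sandwich}, II is positive for $2\le N<N_*$ and is not positive for $N\ge N_*+1$. For rare bursts at fixed $\rho>0$ we get $N_*\sim\frac32\ln p_b/\ln P$, whereas \eqref{eq_weak} would give the coefficient $2$.

The constants in \eqref{eq_bounds} have not been optimized. We have not treated spatially correlated spiking, or the ``decoder based'' measure \cite{oizumi}, which was compared numerically with the present one in \cite{KGZ}.

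\appendix

\section{Proof of the third derivative inequality}\label{app_key}

We prove Lemma~\ref{lem_key}. First let $\epsilon=-1$. Then $2U$ is the reciprocal of the logarithm of a M\"obius function of $s$, and $U'>0$. The logarithm has positive Schwarzian derivative, and this property survives composition with M\"obius maps on either side. Thus $U'''/U'-\frac32(U''/U')^2>0$, and $U'''>0$.

For $\epsilon>-1$, the variable $w$ is an increasing affine function of $s$. It remains to prove $(1/K)'''>0$ whenever $0<w<1$, $w^2+\epsilon>0$ and $\epsilon\neq0$.

\subsection{Reduction to a quadratic expression}

Put
\begin{equation}
\alpha=\frac{w}{w+\epsilon},\qquad\beta=\frac{w^2}{w^2+\epsilon},\qquad\gamma=\frac{w}{1-w},\qquad
\delta=1-\alpha,\qquad D=\alpha-\beta,\qquad q=\beta+\gamma .
\end{equation}
If $\epsilon>0$ then $0<\beta<\alpha<1$, and if $\epsilon<0$ then $1<\alpha<\beta$. In both cases
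\begin{equation}\label{eq_rel}
\epsilon D>0,\qquad\gamma D=\beta\delta,\qquad qD=\beta(1-\beta).
\end{equation}
Define
\begin{equation}
\Theta(z)=\frac{-z\ln z}{1-z}=\int_0^1\frac{z\,du}{u+(1-u)z},\qquad
\ell=\Theta'(\beta)=\frac{\beta-1-\ln\beta}{(1-\beta)^2}>0,
\end{equation}
so that $\Theta(\beta)=\beta+\beta(1-\beta)\ell$. Let $k_j=(-1)^jw^{j+1}K^{(j)}(w)/\epsilon$. Differentiating \eqref{eq_K} and then using \eqref{eq_rel}, we find
\begin{subequations}
\begin{align}
k_0&=\Theta(\alpha)-\Theta(\beta),\\
k_1&=\alpha-2\beta+\Theta(\beta)=D(1+q\ell),\\
k_2&=\alpha+\alpha^2+2\beta-4\beta^2=D(1+\alpha+\beta+3q),\\
k_3/2&=\alpha+\alpha^2+\alpha^3+\beta+4\beta^2-8\beta^3
=D\big[1+\alpha+\beta+\alpha^2+\alpha\beta+\beta^2+q(2+7\beta)\big].
\end{align}
\end{subequations}
With $m=k_1/k_0$,
\begin{equation}
K^4\,(1/K)'''=\frac{\epsilon^3}{w^6}\big(k_0^2k_3-6k_0k_1k_2+6k_1^3\big)=\frac{2\epsilon^3Dk_0^2}{w^6}\,G,\qquad
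G=\frac{3k_1m^2-3k_2m+k_3/2}{D}.
\end{equation}
So we must show $G>0$. Put $n=m-1+\delta/2$. Completing the square gives
\begin{equation}\label{eq_G}
G=3\Big(n-\frac\beta2\Big)^2+\frac{(\delta+\beta)^2}{4}-\beta+(\beta+\gamma)\,C,\qquad C=3\ell m^2-9m+2+7\beta .
\end{equation}

\subsection{Lower bounds for $n$ and $C$}

The divided difference of $\Theta$ between $z>0$ and $\beta$ is
\begin{equation}
\kappa(z)=\int_0^1\frac{u\,du}{[u+(1-u)z]\,[u+(1-u)\beta]}>0 .
\end{equation}
Thus $k_0=D\kappa(\alpha)$, $\kappa(\beta)=\ell$ and $\kappa(1)=1-\beta\ell$. The last equality shows that
\begin{equation}
\sigma=\frac1\ell-\beta,\qquad \mu=\frac\beta\sigma
\end{equation}
are positive, with $1/\kappa(1)=1+\mu$ and $\beta\ell(1+\mu)=\mu$. They depend on $\beta$ only.

The Cauchy--Schwarz inequality gives $2\kappa'^2\le\kappa\kappa''$, so $1/\kappa$ is concave. Let $r=\delta/(1-\beta)\in(0,1)$. Then $\alpha=r\beta+(1-r)$, $qr=\gamma$ and $q(1-r)=\beta$. Therefore
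\begin{equation}
m=\frac{1+q\ell}{\kappa(\alpha)}\ge(1+q\ell)\Big[\frac r\ell+(1-r)(1+\mu)\Big]
=\gamma+1+2\mu-r(1+\mu-\sigma-\beta),
\end{equation}
or equivalently
\begin{equation}\label{eq_n}
n\ge\gamma+2\mu-\delta\Big(\frac12-\frac{\sigma-\mu}{1-\beta}\Big).
\end{equation}
Next, $(\ell m-j)^2\ge0$ gives, for every real $j$,
\begin{equation}\label{eq_C}
C\ge(6j-9)m-3j^2(\sigma+\beta)+2+7\beta .
\end{equation}
Finally, with primes denoting derivatives in $\beta$, the identity $(1-\beta)\ell'=2\ell-1/\beta$ yields
\begin{equation}\label{eq_ric}
\beta(1-\beta)\sigma'=\sigma^2-\beta .
\end{equation}
Both $\sigma$ and $\mu$ tend to $0$ as $\beta\to0$, and to $1$ as $\beta\to1$.

\subsection{Positive correlation}

Here $0<\beta<1$ and $\delta>0$. We have
\begin{equation}
\ell=\sum_{k\ge0}\frac{(1-\beta)^k}{k+2}>\sum_{k\ge0}\frac{(1-\beta)^k}{2^{k+1}}=\frac1{1+\beta},
\end{equation}
so $\sigma<1$. We claim that
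\begin{equation}\label{eq_mu}
\sigma^2-\tfrac1{25}\le\mu\le\sigma^2 .
\end{equation}
By \eqref{eq_ric}, the function $\omega=\sigma^2-\mu$ satisfies
\begin{equation}
\beta(1-\beta)\omega'=2\sigma^2(\sigma-\mu)-\mu(1+\mu)(1-\sigma)
=\omega\big[2\sigma^2+(1-\sigma)(1+\sigma^2+\mu)\big]-\sigma^2(1-\sigma)^3 .
\end{equation}
The square bracket is at least $2\sigma^2+1-\sigma\ge\frac78$, and $\sigma^2(1-\sigma)^3\le\frac{108}{3125}$. So at every critical point $0<\omega\le\frac87\cdot\frac{108}{3125}<\frac1{25}$. Since $\omega$ tends to zero at both ends of $(0,1)$, \eqref{eq_mu} follows.

The fraction $(\sigma-\mu)/(1-\beta)=(\sigma-\mu)/(1-\sigma\mu)$ decreases in $\mu$ at fixed $\sigma<1$. Hence \eqref{eq_n} and \eqref{eq_mu} give
\begin{equation}\label{eq_n2}
n+\eta\delta\ge\gamma+2\mu,\qquad \eta=\frac12-\frac{\sigma}{1+\sigma+\sigma^2}.
\end{equation}
As a function of $\sigma\in[0,1]$, $\eta$ is convex and decreases from $\frac12$ to $\frac16$.

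Put $L=\frac{27}4\sigma-2$. Taking $j=\frac32$ in \eqref{eq_C} gives $C\ge-L$. We use this bound for the term $\gamma C$ in \eqref{eq_G}. For the term $\beta C$ we use either \eqref{eq_C} with $j=2$, or again $C\ge-L$. The two choices give
\begin{subequations}
\begin{align}
G&\ge3n^2+\tfrac14(\delta-2\beta)^2-\beta(12\sigma-4+5\beta)-\gamma L,\label{eq_G1}\\
G&\ge3\big(n-\tfrac12\beta\big)^2+\tfrac14(\delta+\beta)^2-\beta\big(\tfrac{27}4\sigma-1\big)-\gamma L.\label{eq_G2}
\end{align}
\end{subequations}
For all real $X,Y$, expanding $3(X-\frac98\mu)^2+\frac14(Y-\frac{27}2\eta\mu)^2\ge0$ gives
\begin{equation}\label{eq_XY}
3X^2+\tfrac14Y^2\ge\tfrac{27}4\mu(X+\eta Y)-\big(\tfrac{243}{64}+\tfrac{729}{16}\eta^2\big)\mu^2 .
\end{equation}
When \eqref{eq_XY} and \eqref{eq_n2} are applied to \eqref{eq_G1} or \eqref{eq_G2}, the coefficient of $\gamma$ becomes
\begin{equation}
\tfrac{27}4\mu-L\ge2-\tfrac{27}4\big(\sigma-\sigma^2+\tfrac1{25}\big)\ge2-\tfrac{27}{4}\cdot\tfrac{29}{100}>0,
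\end{equation}
so the terms with $\gamma$ can be dropped. We distinguish three ranges of $\sigma$.

\emph{Range $\sigma\le\frac8{27}$.} Here $L\le0$. Also $\beta=\sigma\mu\le\sigma^3$, so $12\sigma-4+5\beta\le-\frac49+5\sigma^3<0$. Thus \eqref{eq_G1} gives $G>0$ directly.

\emph{Range $\frac8{27}\le\sigma\le\frac25$.} Use \eqref{eq_G1} with $X=n$ and $Y=\delta-2\beta$. Then $X+\eta Y\ge\gamma+2\mu-2\eta\beta$, and
\begin{equation}
\frac{G}{\mu^2}\ge\Big[\frac{621}{64}-\frac{27}2\eta\sigma-\frac{729}{16}\eta^2-5\sigma^2\Big]-\frac{\sigma(12\sigma-4)}{\mu}.
\end{equation}
Since $\eta\le\frac12-\frac{216}{1009}<0.29$, the bracket exceeds $9.70-1.57-3.84-0.80>3$. The convex polynomial $9\sigma^2-4\sigma+\frac3{25}$ is negative at both ends of the range. Hence $\sigma(12\sigma-4)\le3(\sigma^2-\frac1{25})\le3\mu$, and $G>0$.

\emph{Range $\frac25\le\sigma<1$.} Use \eqref{eq_G2} with $X=n-\beta/2$ and $Y=\delta+\beta$. Since $\eta\ge\frac16$, we have $X+\eta Y\ge\gamma+2\mu-\beta/3$, and
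\begin{equation}
\frac{G}{\mu^2}\ge\Big[\frac{621}{64}-\frac94\sigma-\frac{729}{16}\eta^2\Big]-\frac{\sigma(\frac{27}4\sigma-1)}{\mu}.
\end{equation}
The bracket is concave in $\sigma$. It exceeds $6.09$ at $\sigma=\frac25$, where $\eta=\frac{19}{78}$, and equals $\frac{99}{16}$ at $\sigma=1$. So it exceeds $6$ throughout. The convex polynomial $\frac34\sigma^2-\sigma+\frac6{25}$ is negative at both ends of the range. Hence $\sigma(\frac{27}4\sigma-1)\le6(\sigma^2-\frac1{25})\le6\mu$, and $G>0$.

\subsection{Negative correlation}

Here $\beta>1$ and $\delta<0$. We first show that
\begin{equation}\label{eq_signeg}
1\le\frac{2\beta+1}{\beta+2}\le\sigma\le\beta^{1/3}.
\end{equation}
The middle inequality is equivalent to $\ln\beta\ge3(\beta^2-1)/(\beta^2+4\beta+1)$. The difference of these two sides vanishes at $\beta=1$ and has derivative $(\beta-1)^4/[\beta(\beta^2+4\beta+1)^2]\ge0$. For the last inequality, note that wherever $\sigma>\beta^{1/3}$, Eq.~\eqref{eq_ric} gives
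\begin{equation}
\sigma'<\frac{\beta-\beta^{2/3}}{\beta(\beta-1)}=\frac1{\beta^{1/3}(1+\beta^{1/3}+\beta^{2/3})}\le\frac13\beta^{-2/3}.
\end{equation}
So $\sigma-\beta^{1/3}$ decreases wherever it is positive. It starts from zero at $\beta=1$, and is therefore never positive.

By \eqref{eq_signeg}, $\mu\ge\sigma^2$ and $\beta(2-\sigma)\le2\sigma-1\le\sigma(2\sigma-1)$. The latter is equivalent to $(\mu-\sigma)/(\beta-1)\le\frac12$. Hence \eqref{eq_n} gives $\gamma\le n-2\mu$.

In \eqref{eq_G}, bound $\beta C$ by \eqref{eq_C} with $j=\frac43$, and $\gamma C$ by \eqref{eq_C} with $j=\frac32$. This gives
\begin{equation}
G\ge3\big(n-\tfrac23\beta\big)^2+\tfrac43\beta^2+\tfrac14\delta^2+\beta\delta-\tfrac{16}3\beta\sigma-\gamma\big(\tfrac{27}4\sigma-2-\tfrac14\beta\big).
\end{equation}
By \eqref{eq_rel}, $\beta\delta=\gamma D\ge-\gamma(\beta-1)$. Put $M=\frac34(\beta+9\sigma-4)>0$. Then
\begin{equation}
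G\ge3\big(n-\tfrac23\beta\big)^2-M(n-2\mu)+\tfrac43\beta^2-\tfrac{16}3\beta\sigma
\ge-\tfrac1{12}M^2+M\big(2\mu-\tfrac23\beta\big)+\tfrac43\beta^2-\tfrac{16}3\beta\sigma,
\end{equation}
where we minimized over $n$. Substituting $\beta=\sigma\mu$,
\begin{equation}
\frac{192\,G}{\mu^2}\ge151\sigma^2+288\sigma-\frac{2050\sigma^2-3048\sigma+1152}{\mu}-\frac{9(9\sigma-4)^2}{\mu^2}.
\end{equation}
Both numerators are positive for $\sigma\ge1$, so we may replace $\mu$ on the right by its lower bound $\sigma^2$. After multiplication by $\sigma^4$, and with $\sigma=1+z$, the right-hand side becomes
\begin{equation}
60+176z+108z^2+748z^3+1655z^4+1194z^5+151z^6 .
\end{equation}
This is positive for $z\ge0$. Thus $G>0$, and Lemma~\ref{lem_key} is proved.

\section{Bounding the threshold}\label{app_bounds}

We prove \eqref{eq_bounds}. Let $\epsilon>0$ and $v=(1+\lambda)^{1/4}>1$. Then $p_b\sqrt{p_{bb}}=(p_bv)^2$, and $p_{bb}\le p_b$ gives $p_b\le v^{-4}$.

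The integral in \eqref{eq_chi} shows that, for $z>0$,
\begin{equation}\label{eq_chiprop}
\ln z-1\le\chi(z)\le\ln(1+z/2)\le z/2,\qquad \chi(2z+z^2)\ge2\chi(z).
\end{equation}
The upper bound is Jensen's inequality, and the last inequality follows from $1+(2z+z^2)u\ge(1+zu)^2$ for $0\le u\le1$. We also use the series
\begin{equation}\label{eq_psiser}
\psi(z)=\sum_{k\ge1}\frac{z^k}{k(k+1)},\qquad 0\le z\le1 .
\end{equation}
In particular $\psi\le1$ on $[0,1]$, and $\psi(z)/z$ increases from $\frac12$.

\subsection{Upper bound}

Take $s=p_bv\le v^{-3}$. We show that the bracket in \eqref{eq_gQ} is positive. For $s\ge\sqrt2-1$ this follows from the monotonicity of $Q$, so assume $s<\sqrt2-1$. Put
\begin{equation}
\vartheta_1=\vartheta(s^2)=\frac{1-s^2}{1-s^2+sv},\qquad\vartheta_2=\vartheta(s)=\frac{1-s}{1-s+v}.
\end{equation}
Since $sv\le v^{-2}$,
\begin{equation}\label{eq_ratio}
\frac{\vartheta_1}{\vartheta_2}=1+\frac{v}{1-s^2+sv}\ge1+\frac{v^3}{1+v^2}\ge v+\frac12 .
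\end{equation}
The number $z=\lambda\vartheta_2^2$ is at most $(v^4-1)/(1+v)^2\le v^2-1$. So $\lambda\vartheta_1^2\ge z(v^2+1)\ge2z+z^2$. By \eqref{eq_chiprop}, the third term of $Q$ makes a non-negative contribution to the bracket.

For the other two terms we need
\begin{equation}\label{eq_mid}
(1+s)^2\vartheta_1-2\vartheta_2\ge s/2 .
\end{equation}
If $v\le2$, then $(1-s^2)(2+s)=2+s(1-2s-s^2)\ge v$, which is equivalent to $(1+s)^2\vartheta_1\ge1$. Also $2\vartheta_2\le(2-2s)/(2-s)\le1-s/2$, and \eqref{eq_mid} follows. If $v>2$, then by \eqref{eq_ratio} the left-hand side of \eqref{eq_mid} is at least $\vartheta_2/2$. Moreover $\vartheta_2\ge s$, because $sv<\frac14<(1-s)^2$. So \eqref{eq_mid} holds in both cases.

By \eqref{eq_psiser} and \eqref{eq_mid}, the second term of $Q$ contributes
\begin{equation}
2\big[(1+s)^2\psi(\rho\vartheta_1)-2\psi(\rho\vartheta_2)\big]\ge\frac{2\psi(\rho\vartheta_2)}{\vartheta_2}\big[(1+s)^2\vartheta_1-2\vartheta_2\big]\ge\frac{\rho s}2 .
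\end{equation}
The first term contributes $-(1-2s-s^2)\chi(\epsilon)$. Since $p_b\le s$, we have $\chi(\epsilon)\le\epsilon/2\le\rho s/[2(1-s)]$, so this contribution exceeds $-\rho s/2$. The bracket is thus positive, and $\smin<(p_bv)^2$.

\subsection{Lower bound}

Take $s=p_bv/10\le v^{-3}/10$, and write $\vartheta=\vartheta(s)$, so that $1/\vartheta=1+v/[10(1-s)]$. Since $Q(s^2)<Q(0)$, it suffices to show
\begin{equation}\label{eq_low}
(1+s)^2Q(0)\le2Q(s).
\end{equation}

Concavity gives $\chi(\lambda\vartheta^2)\ge\vartheta^2\chi(\lambda)$. The weights in \eqref{eq_psiser} sum to one, so Chebyshev's sum inequality gives $\psi(\rho\vartheta)\ge\psi(\rho)\psi(\vartheta)$. Hence
\begin{equation}
Q(s)\ge\min\{\vartheta^2,\psi(\vartheta)\}\,Q(0).
\end{equation}
If $v\le2$, then $s\le\frac1{10}$ and $\vartheta\ge\frac9{11}$. The minimum exceeds $0.62$, while $(1+s)^2\le1.21$. If $2\le v\le\frac72$, then $s\le\frac1{80}$ and $\vartheta>0.73$. The minimum exceeds $0.515$, while $(1+s)^2<1.026$. In both cases \eqref{eq_low} holds.

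Now let $v\ge\frac72$. Then $s<\frac1{400}$ and $v\vartheta>\frac52$. By \eqref{eq_chiprop} and $\lambda=v^4-1$,
\begin{align}
2\chi(\lambda\vartheta^2)&\ge4\ln v+4\ln(v\vartheta)+2\ln(1-v^{-4})-2>4\ln v+1.6,\\
2\psi(\rho)+\chi(\lambda)&\le2+\ln\frac{1+v^4}2<4\ln v+1.32 .
\end{align}
Since $(1+s)^2-1\le v^{-3}/4$, multiplication by $(1+s)^2$ increases the last bound by at most $(4\ln v+1.32)/(4v^3)<0.04$. Together with $(1+s)^2\chi(\epsilon)\le2\chi(\epsilon)$, this proves \eqref{eq_low}. Therefore $\smin>(p_bv)^2/100$.

\end{document}
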